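# Information Source Finding in Arbitrary Networks: Necessary and Sufficient Query Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information spreads over a known graph by the susceptible-infected process. A querier looks for the source by asking nodes whether they started the spread and, if not, who told them. The answers may be false. Budgets for this problem have been analyzed on regular trees, and we analyze them on all graphs. For graphs with $n$ nodes and maximum degree $\Delta$, the worst-case adaptive budget lies between $\Delta^{c}$ and $\min\{\Delta^2,n^{2/3}\}\,n^{o(1)}$, where $c>0$ is an absolute constant. Thus a sublinear budget always suffices, and the worst-case budget is subpolynomial exactly when the maximum degree is. Non-adaptive querying needs a linear budget on every regular graph, so on these graphs the adaptivity gap is always polynomial. The upper bounds come from a way of estimating infection times from direction answers alone. The adaptive lower bound comes from a knockout tournament hidden in the diffusion on a hierarchical network.

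## I. Introduction

Locating the origin of a rumor, a virus or an epidemic is a basic inference problem on networks. A snapshot of the infected nodes gives limited evidence even on trees [1], and it gives none once the whole network is infected. It is then natural to question the infected nodes.

Choi, Moon, Woo, Son, Shin and Yi [2] formalized this with *identity and direction* (id/dir) queries, which respondents may answer untruthfully. They asked what budget is necessary and sufficient for a target detection probability, and how much adaptive (**AD**) querying gains over non-adaptive (**NA**) querying. Their analysis concerns regular trees and restricted classes of algorithms. For networks with cycles they give heuristics and simulations.

Cycles change the nature of the problem. On a tree, one truthful answer identifies the branch that contains the source. On a general graph, it gives only the last edge of a random path, which need not point toward the source. One can follow the answers back step by step, but this may take a linear number of queries.

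We study both questions of [2] for arbitrary graphs and unrestricted algorithms. Our contributions are as follows.

**(a) Sufficient budgets on every graph.** Suppose that $N$ of the $n$ nodes are infected. Up to factors polylogarithmic in $n/\delta$, a budget of
$$\min\Big\{N^{2/3},\ \Delta^2e^{O(\sqrt{\log N\log\log N})}\Big\}$$
finds the source with probability $1-\delta$. The first bound is attained by one batch of random queries, one Laplacian system and one trace. On lattices a polylogarithmic budget suffices.

**(b) A polynomial lower bound.** On some graphs every adaptive scheme needs $\Delta^c$ queries, even if nobody lies. Let $K(n,\Delta)$ be the worst-case adaptive budget over $n$-node graphs of maximum degree at most $\Delta$. For fixed $\delta$ and all sufficiently large $\Delta\le n$, we obtain
$$\Delta^{c}\ \le\ K(n,\Delta)\ \le\ \min\{\Delta^2,n^{2/3}\}\,n^{o(1)}. \tag{1}$$
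Hence $K(n,\Delta)=n^{o(1)}$ if and only if $\Delta=n^{o(1)}$. With heterogeneous rates, the lower bound rises to order $n^{\log_2(3/2)}\approx n^{0.585}$.

**(c) The adaptivity gap.** For fixed $\delta<1/2$, the gap is at least $n^{1/3-o(1)}$ on every regular graph. It is $n^{1-o(1)}$ if the degree is $n^{o(1)}$.

Section II reviews related work and Section III gives the model. Sections IV and V state the results for NA- and AD-querying. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

***(1) Estimation from a snapshot.*** Shah and Zaman [1] introduced rumor centrality on trees. Khim and Loh [3] built confidence sets for the source on regular trees, and Addario-Berry et al. [4] determined the order of the logarithm of their optimal size. See [5] for a recent survey.

***(2) Estimation with queries.*** Our model and questions are those of [2], but we use none of its theorems. Emamjomeh-Zadeh, Kempe and Singhal [6] showed that $O(\log n)$ noisy direction queries find a target in any graph whose edge lengths are *known*. In a diffusion the lengths are random and hidden, and Theorem 3 shows that this can raise the cost to a power of $n$.

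In another line of work, observers report their infection times [7]. Lecomte, Ódor and Thiran [8] determined the adaptive and non-adaptive complexity of such queries on the path with Gaussian delays. They named other graphs as the main open question. Our respondents report no times.

***(3) Tools.*** We use the resistance bound of Lyons, Pemantle and Peres [9]. Lemma 2(i) is an exponential version of an argument of Aldous [10], and Lemma 1 is a standard type of martingale inequality. Devroye et al. [11] bounded the height of the infection tree through the degree and other parameters. We use their path count in Lemma 6(ii). Our degree-free depth bound, Lemma 5, uses color-coding [12].

Sampling before descending goes back to Aldous [13]. Our recursion on ball volumes is inspired by greedy routing in augmented graphs [14] and by the sampling hierarchies of Thorup and Zwick [15].

## III. Model and Goal

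### A. Diffusion Model

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, maximum degree $\Delta$ and hop distance $d_G$. Edges carry independent exponential weights of rate 1. Let $D(x,y)$ be the least weight of a path from $x$ to $y$.

The source $s$ infects $v$ at time $T_v=D(s,v)$. For $v\ne s$, the *parent* $\mathrm{par}(v)$ is the node before $v$ on the minimizing path. This is the susceptible-infected process, in which each edge from an infected node to a susceptible node transmits at rate 1.

The querier knows $G$ and the set $V_N$ of the first $N$ infected nodes, where $16\le N\le n$. The function $\rho(x,y)=\mathbb E D(x,y)$ is a metric that depends only on $G$, and $\rho\le d_G$.

### B. Querying Model

***Untruthful answers.*** One unit of budget buys one id/dir query to an infected node $v$. The node says whether it is the source, truthfully with probability $p_v$. After a "no", a non-source names its parent with probability $q_v$, and otherwise names a uniformly chosen other neighbor. A lying source names a uniform neighbor. Answers are independent given the diffusion.

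We assume $p_v\ge\frac12+\gamma$ and $q_v\ge\min\{1,1/\deg v+\gamma\}$ for a fixed $\gamma>0$. Implied constants may depend on $\gamma$.

***NA- and AD-querying.*** An NA scheme chooses all its queries before hearing any answer. An AD scheme may use earlier answers. Both may be randomized, and only queries are charged.

### C. Goal

For a target detection probability $1-\delta$, we ask:

**Q1.** *Which budgets are necessary and sufficient on a general graph?*

**Q2.** *What does adaptivity gain there?*

Our sufficient budgets hold for every source and every $N$. Our necessary budgets are for a uniform source and $N=n$. They are proved for truthful answers, so they also hold with lies, which a querier can simulate. Throughout, $\log$ is natural and
$$\ell=\lceil4\log(10n/\delta)\rceil .$$

A *lookup* of $v$ asks $v$ the query $\lceil8\ell/\gamma^2\rceil$ times and records the most frequent id answer and the most frequent dir answer. No node is looked up twice.

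## IV. NA-Querying: Necessary and Sufficient Budgets

### A. Challenges

A sparse sample of parent pointers need not contain any long path, so information must be extracted from isolated pointers. The edge from $u$ to $v$ transmits at rate 1 for as long as $u$ is infected and $v$ is not. For $N=n$ this gives
$$\mathbb P[\mathrm{par}(v)=u]-\mathbb P[\mathrm{par}(u)=v]=\mathbb E[T_v-T_u]. \tag{2}$$
Direction answers are therefore noisy samples of the gradient of the infection time. Our algorithms integrate this gradient.

### B. Necessary Budget

**Theorem 1.** *On every graph, an NA scheme with detection probability at least $1-\delta$ has budget $K\ge |E|/\Delta-\delta n$. On a regular graph, $K\ge(\frac12-\delta)n$.*

Looking up every node costs $O(n\ell)$, so on regular graphs this is tight up to a logarithm when $\delta<1/2$ is fixed.

### C. Sufficient Budget

A much smaller batch already finds a node that was infected early. Let $\mathcal L$ be the Laplacian of $G$.

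**Algorithm 1: LAP$(\pi)$**

1. Select each infected node independently with probability $\pi$, and look up the selected nodes.
2. Set $b=\pi^{-1}\sum_v(\mathbf 1_v-\mathbf 1_{\mathrm{par}(v)})$, summing over the selected non-sources.
3. Solve $\mathcal L\hat T=b$, and return a node $\hat v\in V_N$ minimizing $\hat T$.

**Theorem 2.** *For every graph and every $\pi\in(0,1]$, with probability at least $1-\delta$, LAP$(\pi)$ uses $O((\pi N+\ell)\ell)$ queries and returns $\hat v$ with $T_{\hat v}\le28\ell/\pi$.*

Up to logarithms, $K$ queries thus locate the source to within time $N/K$. The path shows that this order is best possible. There, $K$ truthful queries have at most $2K+1$ outcomes, so the typical error is of order at least $n/K$.

## V. AD-Querying: Necessary and Sufficient Budgets

### A. Challenges

Consider two communities that mix quickly inside and slowly with each other. Each is typically entered once, at a random node. The pointers inside a community look the same whether it came first or second, so the querier must find an entry node to tell. If each community splits in the same way, this difficulty compounds across scales.

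### B. Necessary Budget

**Theorem 3.**

*(a) There are absolute constants $c>0$ and $\Delta_0$ with the following property. For all $\Delta_0\le\Delta\le n$, there is a connected simple $n$-node graph of maximum degree at most $\Delta$ on which every AD scheme with budget at most $\Delta^c$ has detection probability at most $\Delta^{-c}$.*

*(b) For $n=2^k$ and every $\varepsilon>0$, there are symmetric edge rates on the complete graph under which every AD scheme with budget $K$ has detection probability at most $(K+1)\,n^{-\log_2(3/2)}+\varepsilon$.*

### C. Sufficient Budget

Our first adaptive scheme runs LAP$(N^{-1/3})$ and then follows parents from $\hat v$ to the source. The second uses (2) to compare infection times on demand.

***The clock.*** For $\eta\in(0,\frac12]$, put
$$r_0=300\Delta\ell/\eta^2,\qquad m=\lceil8\Delta r_0\rceil .$$
For each ordered pair $(x,y)$, fix a shortest path $y=u_0,\dots,u_h=x$ in $G$. Let
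$$\xi_j=\mathbf 1\{\mathrm{par}(u_j)=u_{j-1}\}-\mathbf 1\{\mathrm{par}(u_{j-1})=u_j\},$$
where nodes outside $V_N$ count as having no parent. Define $Z(x,y)$ as $h$ times the average of $\xi_j$ over $m$ independent uniform indices, with $Z(x,x)=0$. It costs at most $2m$ lookups and estimates $T_x-T_y$.

***The descent.*** A *ball* is a set $B(x,r)=\{y\in V_N:\rho(x,y)\le r\}$ with $x\in V_N$. Set
$$I=\Big\lceil\sqrt{\tfrac{\log N}{\log\log N}}\Big\rceil,\quad Q=N^{1/I},\quad \eta=\frac1{40(I+2)},\quad \kappa_i=1-(13i+14)\eta .$$
Then $\kappa_{-1}=1-\eta$ and $\kappa_I>2/3$. The scheme calls DESCEND$(x,\max\{N,r_0\},I)$ from any infected node $x$. It stops as soon as a lookup finds the source.

**Algorithm 2: DESCEND$(x,r,i)$**

1. Choose a smallest set $Y\subseteq B(x,5r)$ that meets every ball contained in $B(x,5r)$ with more than $Q^{i-1}$ nodes.
2. Set $y\leftarrow x$. While some $z\in Y$ has $\rho(y,z)\ge r_0$ and $Z(y,z)\ge(\kappa_i+\eta)\rho(y,z)$, set $y\leftarrow z$.
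3. Set $u\leftarrow y$ and $R\leftarrow0$. While $\rho(x,u)<r$:
   - If $\eta R<r_0$, follow parents from $u$ to the first node $u'$ with $\rho(u,u')\ge r_0$. Otherwise let $u'=$ DESCEND$(u,\eta R,i-1)$.
   - Set $R\leftarrow R+\rho(u,u')$ and $u\leftarrow u'$.
4. Return $u$.

***Rationale.*** Step 2 keeps jumping to crowded regions as long as a jump gains enough time per unit of distance. Step 3 gains time at a slightly better rate. It can therefore pass only through sparse regions, where the search problem is smaller.

**Theorem 4.** *Each of the following AD budgets finds the source with probability at least $1-\delta$:*

*(a) $O(N^{2/3}\ell^6)$ on every graph;*

*(b) $\Delta^2\ell^2\exp\big(O(\sqrt{\log N\log\log N})\big)$ on every graph;*

*(c) $O(\ell^2\log N)$ on graphs of bounded degree and bounded doubling constant, such as grids and tori of fixed dimension.*

The doubling constant is the number of hop-distance balls of half the radius needed to cover any hop-distance ball. Theorems 3(a), 4(a) and 4(b) give (1).

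### D. Adaptivity Gap: Lower and Upper Bounds

**Definition 1.** For a uniform source and $N=n$, let $K_{na}$ and $K_{ad}$ be the least NA and AD budgets that achieve detection probability $1-\delta$ on $G$. The *adaptivity gap* is $\mathrm{AG}(G)=K_{na}/K_{ad}$.

**Theorem 5.** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. Every graph with $|E|\ge(\delta+\varepsilon)n\Delta$ satisfies*
$$\mathrm{AG}(G)\ge\max\{n^{1/3},\,n/\Delta^2\}\,n^{-o(1)} .$$
*For large $\Delta$, the graphs of Theorem 3(a) satisfy $\mathrm{AG}(G)=O(n\Delta^{-c}\log n)$.*

The first claim follows from Theorems 1 and 4. The second follows from Theorem 3(a) and $K_{na}=O(n\ell)$. When $\delta<1/2$, the first claim covers all regular graphs.

## VI. Proofs

### A. Preliminaries

Call an event *negligible* if its probability is at most $4\ell n^2e^{-\ell}$, which is at most $\delta/100$. Each upper bound discards fewer than twenty negligible events. A scheme that would exceed its stated budget is stopped.

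In one query to a non-source, the parent is more likely to be named than any other given neighbor, by at least $\gamma/2$. By Hoeffding's inequality, the event that some lookup is wrong is negligible. We henceforth treat lookups as exact.

Let $S_t$ be the set infected by time $t$. A *boundary edge* of $S$ is an adjacent pair $(u,v)$ with $u\in S$ and $v\notin S$.

**Lemma 1.** *Run the diffusion from any node until all nodes are infected. Let $g(S,u,v)\in[-1,1]$ be a deterministic function of a set and one of its boundary edges. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $g$ and $g^2$ over all transmissions, with $S$ the set infected just before. Let*
$$\Lambda=\int_0^\infty\sum_{(u,v)}g(S_t,u,v)\,dt,$$
*where the sum is over the boundary edges of $S_t$. Then for $0<a\le\frac12$,*
$$\mathbb P\big[|\Sigma_1-\Lambda|>a\Sigma_2+\ell/a\big]\le2e^{-\ell}.$$

*Proof.* Suppose $S$ has $k$ boundary edges, on which $g$ has average $\bar g$. The holding time $\tau$ is exponential with rate $k$, and the transmitting edge is uniform and independent of $\tau$. Hence
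$$\mathbb E\big[(1+ag)e^{-ak\bar g\tau}\big]=\frac{1+a\bar g}{1+a\bar g}=1 .$$
So $e^{-a\Lambda}\prod(1+ag)$ has mean 1. Apply Markov's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Then repeat with $-g$. ∎

A *unit flow* from $x$ to $y$ is an antisymmetric function $\theta$ on adjacent pairs with $\sum_u\theta(u,v)=\mathbf 1_y(v)-\mathbf 1_x(v)$. Its energy is $\mathcal E(\theta)=\sum_{e\in E}\theta(e)^2$.

**Lemma 2.** *Fix $x,y\in V$ and $0<a\le\frac12$. Each of the following holds with probability at least $1-2e^{-\ell}$.*

*(i) $|D(x,y)-\rho(x,y)|\le a\rho(x,y)+\ell/a$.*

*(ii) For a fixed unit flow $\theta$ from $x$ to $y$ with $|\theta|\le1$: if $x,y\in V_N$, then*
$$\Big|\sum_{v\in V_N\setminus\{s\}}\theta(\mathrm{par}(v),v)-(T_y-T_x)\Big|\le a\,\mathcal E(\theta)+\ell/a .$$

*Proof.* (i) Start the diffusion at $x$. Let $f(S)=\mathbb E\min_{u\in S}D(u,y)$, the expected time to reach $y$ from state $S$. Take $g=f(S)-f(S\cup\{v\})$. This lies in $[0,1]$, because the edge $uv$ has mean weight 1.

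If $y\notin S$, conditioning on the first step shows that $g$ sums to 1 over the boundary edges. If $y\in S$, then $g=0$. Hence $\Lambda=D(x,y)$. By telescoping, $\Sigma_2\le\Sigma_1=\rho(x,y)$. Apply Lemma 1.

(ii) Take $g=\theta(u,v)\mathbf 1\{|S|<N\}$. Then $\Sigma_1$ is the displayed sum and $\Sigma_2\le\mathcal E(\theta)$. Let $T^*_v$ be the minimum of $T_v$ and the time at which $|S_t|$ reaches $N$. The pair $(u,v)$ contributes to $\Lambda$ for a time $(T_v^*-T_u^*)^+$. By antisymmetry,
$$\Lambda=\sum_{\{u,v\}\in E}\theta(u,v)(T_v^*-T_u^*)=T_y^*-T_x^* .$$
Since $T^*=T$ on $V_N$, Lemma 1 gives the claim. ∎

### B. Proof of Theorem 1

Fix the scheme's randomness. At least $|E|-K\Delta$ edges $xy$ have no queried endpoint. For such an edge, consider two scenarios: $x$ is the source and infects $y$ first, or the reverse. Each has probability at least $1/(n\Delta)$.

By the Markov property, the answers have the same law in both scenarios. The two conditional error probabilities therefore sum to at least 1. Summing over the edges gives $\delta\ge(|E|-K\Delta)/(n\Delta)$. ∎

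### C. Proof of Theorem 2

By a Chernoff bound, selecting more than $2\pi N+\ell$ nodes is negligible.

Fix $y$. Let $\mathcal L\phi=\mathbf 1_y-\mathbf 1_s$ and $\theta(u,v)=\phi(v)-\phi(u)$. This is the unit electrical current from $s$ to $y$, so $|\theta|\le1$ and $\mathcal E=\mathcal E(\theta)$ is the effective resistance. By [9], the expected passage time between two nodes, for exponential weights of mean 1, is at least the effective resistance between them for unit resistances. Thus $\mathcal E\le\rho(s,y)$.

Since $\mathcal L$ is symmetric,
$$\hat T_y-\hat T_s=\langle\phi,b\rangle=\pi^{-1}\sum_{v\text{ selected},\,v\ne s}\theta(\mathrm{par}(v),v).$$
Condition on the diffusion. This is then a sum of independent terms, and its mean is the sum in Lemma 2(ii). Its variance is at most $\mathcal E/\pi$, and each centered term is at most $1/\pi$ in absolute value. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ it deviates from its mean by at most
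$$\sqrt{2\mathcal E\ell/\pi}+2\ell/(3\pi)\le\mathcal E/8+5\ell/\pi .$$

Lemma 2(ii) with $a=\frac18$ adds an error of at most $\mathcal E/8+8\ell$. Lemma 2(i) with $a=\frac12$ gives $\rho(s,y)\le2T_y+4\ell$. Outside negligible events, every $y\in V_N$ therefore satisfies
$$|\hat T_y-\hat T_s-T_y|\le T_y/2+14\ell/\pi .$$
As $\hat T_{\hat v}\le\hat T_s$, it follows that $T_{\hat v}\le28\ell/\pi$. ∎

### D. Proof of Theorem 3

We first prove a lower bound for an abstract tournament. We then find that tournament inside a weighted network, and finally remove the weights.

Consider a complete binary tree of height $h$ whose leaves are players. Each internal node is a match, and a random bit says which side advances. Querying a player reveals which match it lost, or that it is the champion.

**Lemma 3.** *Suppose that each bit, given all the others, takes each value with probability at least $\beta$. Then $K$ adaptive queries identify the champion with probability at most $(K+1)(1+\beta)^{-h}$.*

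*Proof.* Fix the scheme's randomness, and count its output as one more query. Let $U_j$ be the number of nodes of height $j$ whose winner gets queried. Then $U_0\le K+1$.

Changing the bit of a match changes the answers of its two contestants only. So the other bits determine whether a contestant is ever queried, and which one is queried first. Given the other bits, that first contestant is the loser with probability at least $\beta$. Hence
$$\mathbb P[\text{loser is queried}]\ge\beta\,\mathbb P[\text{winner is queried}].$$
Summing over the matches of height $j+1$ gives $\mathbb EU_j\ge(1+\beta)\mathbb EU_{j+1}$. The success probability is at most $\mathbb EU_h$. ∎

***The hierarchical network.*** Let $M\ge4$, and take the node set $\{0,1\}^k$. A *block* of level $j$ consists of the $2^j$ strings with a given prefix of length $k-j$. For $j\ge1$ it has two *halves*, which are blocks of level $j-1$. The level of an edge is the level of the smallest block containing both of its ends.

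The network $H(k,M)$ is the complete graph with rate $4^{1-j}M^{-j}$ on edges of level $j$. The total rate between the halves of a level-$j$ block is $M^{-j}$. The total rate of edges of level at least $b$ at one node is at most $4(2M)^{-b}$.

Let $\mathrm{cut}(S)$ be the total rate of the edges leaving $S$. For $i\ge1$, let $\mu(i)=M^a$, where $2^a$ is the least power of two not dividing $i$. We claim that if $S$ contains exactly $i\ge1$ nodes of some block, but not the whole block, then
$$\mathrm{cut}(S)\ge1/\mu(i). \tag{3}$$
Indeed, $S$ splits some block of level $a$. A minimal split block inside it has one half in $S$ and the other outside, which gives (3). We also have
$$\sum_{0<i<2^j}\mu(i)=\sum_{a=1}^j2^{j-a}M^a\le2M^j. \tag{4}$$

A *history* consists of the infection order and all the parents. Its probability is
$$2^{-k}\prod_{i=1}^{2^k-1}\frac{\text{rate of the }i\text{th transmitting edge}}{\mathrm{cut}(\text{first }i\text{ infected nodes})}. \tag{5}$$

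Call a block *solid* if its nodes are infected consecutively and only the first of them, its *entry*, has no parent in the block. Call a block of positive level *flippable* if it and both its halves are solid. Let $F$ be the number of flippable blocks that contain the source.

**Lemma 4.** *Let $\beta=1/(1+e^{8/M})$ and $h\le k$. On $H(k,M)$, every AD scheme with budget $K$ has detection probability at most*
$$\beta^{-h}\,\mathbb P[F<h]+(K+1)(1+\beta)^{-h}.$$

*Proof.* **Flips.** Let $C$ be flippable of level $j$, with early half $C'$ and late half $C''$. Let $o$ be the parent of the entry of $C'$, which is absent if that entry is the source. The entry of $C''$ has a parent $z\in C'$. Let $\bar z\in C''$ be obtained from $z$ by changing the coordinate that distinguishes the halves.

To *flip* $C$, exchange the two halves in the infection order, keeping their internal orders. Give the entry of $C''$ the parent $o$, and give the entry of $C'$ the parent $\bar z$. The result is a valid history, and flipping again restores the original.

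A flip does not change which blocks are solid. A block disjoint from $C$ is unaffected. A block containing $C$ keeps its set of positions and its number of nodes with no parent inside. A block inside a half is shifted in the order, and keeps its set of nodes with no parent inside.

Flips also commute. This is clear for disjoint blocks. A flip inside a half of $C$ may change the entry of that half, but it hands the old entry's parent to the new entry. The flip at $C$ changes only the parents of the two entries, in a way that depends only on those parents. So these two flips commute as well.

For the same reason, flips inside $C$ preserve the pair $\{z,\bar z\}$. Flips at larger blocks preserve it too, since they do not touch the parent of the entry of $C''$.

The histories thus fall into orbits. Within an orbit, a history is specified by one free bit for each flippable block, which says which half is early.

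**The bits are nearly fair.** A flip preserves the product of the numerators in (5). For the denominators, let $S$ be the set infected before $C$. By symmetry, $\mathrm{cut}(S\cup C')=\mathrm{cut}(S\cup C'')$. The other affected sets can be paired as follows:

- $S\cup A$ with $S\cup C''\cup A$, for each nonempty proper initial segment $A$ of $C'$;
- $S\cup C'\cup A$ with $S\cup A$, for each nonempty proper initial segment $A$ of $C''$.

Paired cuts differ by at most $\mathrm{cut}(C')\le2M^{-j}$. By (3), both are at least $1/\mu(|A|)$. By (4), the logarithm of (5) changes by at most
$$2\cdot2M^{-j}\cdot2M^{j-1}=8/M .$$
So each bit, given the orbit and the other bits, takes each value with probability at least $\beta$.

**The tournament.** We build a binary tree of solid blocks, rooted at the whole node set. For a solid block $X$, let $X^*$ be the largest flippable block that is contained in $X$ and contains its entry. The children of $X$ are the halves of $X^*$. If there is no such block, $X$ is a leaf.

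Flips can move the entry of $X$ only within $X^*$, so this tree depends only on the orbit. The entry of $X$ is the entry of its early child. Following early children from the root therefore leads to a leaf that contains the source and has depth $F$.

If the tree has a leaf of depth less than $h$, the bits lead to it with probability at least $\beta^h$. Such orbits therefore have total probability at most $\beta^{-h}\mathbb P[F<h]$.

For any other orbit, reveal to the querier the orbit and all bits except those of the blocks $X^*$ with $X$ of depth less than $h$. The entries of the $2^h$ blocks of depth $h$ are now known. Regard them as players. The parents of all other nodes are known as well.

The champion is the source. A player who loses at $X$ has as its parent the member of the pair $\{z,\bar z\}$ of $X^*$ that lies in the other half. So a query reveals no more than it does in Lemma 3, which completes the proof. ∎

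***Many blocks are flippable.*** Step $i$ is the transmission made when $i$ nodes are infected. For $1\le j\le k$, epoch $j$ consists of the steps $2^{j-1}\le i<2^j$. Give its first step the *nominal level* $j$, and its other steps the nominal level $j-1$. Let $J_j\ge0$ be the largest amount by which the level of an edge used in epoch $j$ exceeds its nominal level.

Given the past, step $i$ uses an edge of level at least $b$ with probability at most $4i(2M)^{-b}\mu(i)$, by (3). Treat the first step separately and use (4) for the others. For $x\ge1$, this gives
$$\mathbb P[J_j\ge x\mid\text{earlier epochs}]\le(2+16)(2M)^{-x}. \tag{6}$$

Suppose $J_j=0$, and $j'+J_{j'}<j$ for all $j'<j$. Then every step before step $2^j$ has level less than $j$, except for step $2^{j-1}$, which has level $j$. So the level-$j$ block of the source is flippable.

A level can therefore fail to be flippable only if it lies in an interval $[j',j'+J_{j'}]$ with $J_{j'}\ge1$. Hence
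$$F\ge k-2\sum_jJ_j. \tag{7}$$

***Part (b).*** Take $h=k$ and let $M\to\infty$. By (6) and (7), $\mathbb P[F<k]\le9k/M\to0$, while $\beta\to\frac12$. Only budgets $K\le n$ matter, so Lemma 4 gives the claim.

***Part (a).*** Take $M=10^4$ and $k=2h$, so that $\beta>0.49$. By (6), $\mathbb E[1000^{J_j}\mid\text{earlier epochs}]\le2$. By (7) and Markov's inequality,
$$\mathbb P[F<h]\le4^h\,1000^{-h/2}\le7^{-h}.$$
The detection probability on $H(k,M)$ is therefore at most
$$3^{-h}+(K+1)\,1.49^{-h}. \tag{8}$$

To remove the weights, replace each node by a clique of size $\sigma=(64M)^k$. Replace each edge of level $j$ by $(4M)^{k-j}$ unit-rate *links* between the two cliques. These numbers are proportional to the original rates. There are at most $(16M)^k$ links, so they can be chosen with distinct endpoints. Call the resulting simple graph $G_k$. It has $n_k=(128M)^k$ nodes and maximum degree $\sigma$.

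Modify the diffusion on $G_k$ by disabling all links whenever some clique is partly infected. The two processes can be coupled so that their histories differ with probability at most
$$2^k\sum_{i=1}^{\sigma-1}\frac{(16M)^k}{i(\sigma-i)}=O(k2^{-k}).$$

In the modified process, the cliques follow a history of $H(k,M)$. Given that history, the parents of nodes in different cliques are independent. Their law within one clique depends only on which clique, if any, infected it. So a query on $G_k$ can be simulated by one query on $H(k,M)$ and private randomness. Thus (8) holds on $G_k$ with an extra term $O(k2^{-k})$.

Finally, choose the largest even $k$ with $n_k\le\sqrt\Delta$, so that $h=\Theta(\log\Delta)$. Join $\lfloor n/n_k\rfloor$ copies of $G_k$ in a chain by single edges, and attach the remaining nodes as a pendant path. The maximum degree is at most $\sigma+2\le\Delta$.

The source lies on the pendant path with probability at most $\Delta^{-1/2}$. Otherwise, reveal its copy. The parents in that copy have the same law as on $G_k$, and all other parents are independent of them. The detection probability is therefore at most
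$$\Delta^{-1/2}+O(k2^{-k})+3^{-h}+(K+1)\,1.49^{-h}.$$
For small $c$, large $\Delta$ and $K\le\Delta^c$, this is at most $\Delta^{-c}$. ∎

### E. Proof of Theorem 4(a)

An infection path can make many hops in a short time when degrees are large. The next lemma shows that it must then infect many other nodes along the way.

**Lemma 5.** *Outside two negligible events, the infection path from $s$ to each $v\in V_N$ has $O(\ell^5+\ell^{7/2}\sqrt{NT_v})$ edges.*

*Proof.* Put $L=20\ell^2$. For a node $u$ and $0<t\le1/L$, let $\mathcal B(u,t)$ be the event that both of the following hold:

- some self-avoiding path of $\ell$ edges from $u$ has all its weights at most $t$;
- $|\{z:D(u,z)\le\ell Lt\}|<1/(Lt)$.

We first show that $\mathbb P[\mathcal B(u,t)]\le2ne^{-\ell}$.

Give $u$ color 0, and give the other nodes independent uniform colors in $\{1,\dots,\ell\}$. A path is *ordered* if its colors are $0,1,\dots,\ell$. An edge is *light* if its weight is at most $Lt$. Let $X_0=\{u\}$, and let $X_i$ be the set of nodes of color $i$ with a light edge to $X_{i-1}$.

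On $\mathcal B(u,t)$, every $X_i$ has at most $1/(Lt)$ nodes. Also, a chosen witnessing path is ordered with probability $\ell^{-\ell}$.

Given the colors, $X_{i-1}$ is independent of the edges between colors $i-1$ and $i$. Since $G$ is simple, a node of color $i$ has at most $|X_{i-1}|$ edges to $X_{i-1}$, each light with probability at most $Lt$. If $|X_{i-1}|\le1/(Lt)$, the probability that $3\ell$ or more of them are light is at most $1/(3\ell)!$.

If every node has fewer than $3\ell$ such light edges, then counting backward shows that there are at most $n(3\ell)^\ell$ ordered light paths. Given the set of light edges, each has weight at most $t$ independently, with probability at most $t/(1-e^{-Lt})\le2/L$. Therefore
$$\ell^{-\ell}\,\mathbb P[\mathcal B(u,t)]\le\frac n{(3\ell)!}+n\Big(\frac{6\ell}L\Big)^\ell .$$
The claim follows from $(3\ell)!\ge\ell^{3\ell}$ and $6\ell^2/L<1/e$.

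Discard the event that $\mathcal B(u,t)$ holds for some $u$ and some power of two $t\in(e^{-\ell},1/L]$. Discard also the event that some edge has weight at most $e^{-\ell}$. Both are negligible.

Fix $v\in V_N\setminus\{s\}$. We may assume $T_v\le\ell N$, since the path has fewer than $N$ edges. Then
$$t_0:=L^{-1}\sqrt{T_v/(\ell N)}\le1/L .$$
Cut the infection path into segments of $\ell$ edges, leaving fewer than $\ell$ edges over. A segment has *class* $t$, a power of two, if its weight lies in $(t/2,t]$. At most $2T_v/t_0$ segments have class above $t_0$.

Consider one of the at most $2\ell$ classes $t\le t_0$. The starting nodes $u$ of its segments have infection times more than $t/2$ apart. At most $2\ell L$ of them have $T_u>T_v-\ell Lt$.

For each of the others, the set $\{z:D(u,z)\le\ell Lt\}$ lies in $V_N$ and has at least $1/(Lt)$ nodes. Its members satisfy $|T_z-T_u|\le\ell Lt$, so a node belongs to at most $5\ell L$ of these sets. The class therefore has at most $2\ell L+5\ell L^2Nt$ segments.

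The total number of segments is at most
$$4\ell^2L+10\ell L^2Nt_0+2T_v/t_0=4\ell^2L+12L\sqrt{\ell NT_v}.$$
Multiplying by $\ell$ proves the lemma. ∎

By the proof of Theorem 2, outside negligible events LAP$(N^{-1/3})$ makes $O(N^{2/3}+\ell)$ lookups and returns $\hat v$ with $T_{\hat v}\le28\ell N^{1/3}$. By Lemma 5, following parents from $\hat v$ reaches the source after $O(\ell^5+\ell^4N^{2/3})$ lookups. Each lookup costs $O(\ell)$ queries. ∎

### F. Proof of Theorem 4(b) and (c)

Write $\bar\rho(x,y)=\max\{\rho(x,y),r_0\}$. Regard the random indices of every $Z(x,y)$ as drawn in advance.

**Lemma 6.** *Outside four negligible events:*

*(i) $|D(x,y)-\rho(x,y)|\le\eta\bar\rho(x,y)$ for all $x,y\in V$;*

*(ii) every self-avoiding path of weight $w$ has at most $\ell+8\Delta w$ edges;*

*(iii) $|Z(x,y)-(T_x-T_y)|\le\eta\bar\rho(x,y)$ for all $x,y\in V_N$.*

*Proof.* Part (i) is Lemma 2(i) with $a=\eta/2$.

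For (ii), there are at most $n\Delta^h$ paths with $h$ edges. Each has weight at most $w$ with probability at most $(ew/h)^h$. Take $w=h/(8\Delta)$ and sum over $h\ge\ell$.

For (iii), parts (i) and (ii) give $h=d_G(x,y)\le17\Delta\bar\rho$. The unit flow along the fixed path has energy $h$. Lemma 2(ii) with $a=\eta/(68\Delta)$ gives
$$\Big|\sum_j\xi_j-(T_x-T_y)\Big|\le\frac{\eta\bar\rho}4+\frac{68\Delta\ell}\eta\le\frac{\eta\bar\rho}2 .$$
By Hoeffding's inequality, with probability at least $1-2e^{-\ell}$ the sampling error is at most $h\sqrt{2\ell/m}\le\eta\bar\rho/2$. Take a union bound over the pairs. ∎

Assume from now on that (i)–(iii) hold. Call DESCEND$(x,r,i)$ *legal* if $r\ge r_0$, $0\le i\le I$ and $|B(x,5r)|\le Q^i$.

**Lemma 7.** *A legal call makes only legal calls, and $R\le2r$ at the start of each pass through Step 3. The call either finds the source or returns $u\in V_N$ with*
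$$r\le\rho(x,u)\le5r,\qquad T_x-T_u\ge\kappa_i\,\rho(x,u).$$

*Proof.* We use induction on $i$. By (iii), each jump in Step 2 has $T_y-T_z\ge\kappa_i\rho(y,z)>0$. So Step 2 ends after at most $|Y|$ jumps, with $T_x-T_y\ge\kappa_i\rho(x,y)$.

Every move in Step 3 satisfies $T_u-T_{u'}\ge\kappa_{i-1}\rho(u,u')$. For a move along parents, this follows from $T_u-T_{u'}=D(u,u')$ and (i). For a legal recursive call, it is the induction hypothesis. So, as long as the calls have been legal,
$$T_y-T_u\ge\kappa_{i-1}R,\qquad\rho(y,u)\le R. \tag{9}$$
While $\rho(x,u)<r$, we have $\kappa_{i-1}R\le T_x-T_u\le D(x,u)\le(1+\eta)r$. Hence $R\le2r$.

Suppose a recursive call is due, so that $\eta R\ge r_0$. The ball $B(u,5\eta R)$ lies inside $B(x,5r)$. We claim that it contains no $z\in Y$.

For such a $z$, part (i) gives $D(u,z)\le6\eta R$. By (9),
$$T_y-T_z\ge(\kappa_{i-1}-6\eta)R,\qquad\rho(y,z)\le(1+5\eta)R .$$
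Hence $T_y-T_z\ge(\kappa_{i-1}-11\eta)\rho(y,z)$. Also $D(y,z)\ge R/2>2r_0$, so $\rho(y,z)\ge r_0$ by (i). Now (iii) gives
$$Z(y,z)\ge(\kappa_{i-1}-12\eta)\rho(y,z)=(\kappa_i+\eta)\rho(y,z).$$
This contradicts the termination of Step 2, and proves the claim.

By the choice of $Y$, it follows that $|B(u,5\eta R)|\le Q^{i-1}$. The ball contains $u$, so $i\ge1$ and the recursive call is legal. In particular, no recursive call occurs when $i=0$, which starts the induction.

Each move adds at least $r_0$ to $R$, so Step 3 ends. If it makes no move, then $u=y\in B(x,5r)$. Otherwise its last move has length at most $\max\{r_0+1,10\eta r\}\le2r$, so $\rho(x,u)\le3r$. The bound on $T_x-T_u$ follows from (9), the bound from Step 2 and the triangle inequality. ∎

***Part (b).*** The initial call is legal because $Q^I=N$. It cannot return, since $V_N$ is connected and so $\rho<N$ on $V_N$. By Lemma 7, it finds the source. It remains to count queries.

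In a legal call, each ball that $Y$ must meet holds more than a $1/Q$ fraction of $B(x,5r)$. It is enough to meet the smallest such ball at each of at most $N$ centers. A uniform sample of $\lceil2Q\log N\rceil$ nodes does so with positive probability. Hence $|Y|=O(Q\log N)$, and Step 2 makes $O(mQ^2\log^2N)$ lookups.

Step 3 makes at most $1+1/\eta$ moves along parents. Each has weight at most $2r_0$ by (i), and so takes $O(\Delta r_0)$ lookups by (ii).

Each recursive call multiplies $R$ by at least $1+\eta$. It is made only when $r_0\le R\le2r\le2Nr_0$, since radii never increase in the recursion. So a call makes $O(I\log N)$ recursive calls. The depth is at most $I$, so there are $\exp(O(I\log\log N))$ calls in all.

Finally, $m$ and $\Delta r_0$ are $O(\Delta^2\ell I^2)$, and a lookup costs $O(\ell)$ queries. Both $\log Q$ and $I\log\log N$ are $O(\sqrt{\log N\log\log N})$. Multiplying gives (b).

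***Part (c).*** Use the clock with $\eta=1/100$, so that $r_0$ and $m$ are $O(\ell)$. Suppose we hold $x\in V_N$ with $T_x\le r$, where $r\ge r_0$. By (i) and (ii), the source belongs to
$$\{z\in V_N:\rho(x,z)\le2r,\ d_G(x,z)\le9\Delta r\}.$$
Choose a maximal subset of this set with pairwise hop distances greater than $r/10$. By doubling, it has bounded size. One of its members is within hop distance $r/10$ of $s$, and so has $T_z\le0.11r$ by (i).

By (iii), each $Z(x,z)$ errs by at most $0.02r$. The member maximizing $Z(x,z)$ therefore has $T_z\le r/2$. So $O(\ell)$ lookups halve $r$.

Start from any infected node, with $r=2\max\{N,r_0\}$. After $O(\log N)$ rounds we have $T_x\le r_0$. By (ii), following parents then reaches the source in $O(\ell)$ lookups. The total is $O(\ell^2\log N)$ queries. ∎

## VII. Conclusion

Direction answers carry enough information about infection times to find the source on every graph with a sublinear budget, even when respondents lie. The worst-case adaptive budget is subpolynomial exactly when the maximum degree is, while non-adaptive querying needs a linear budget on every regular graph.

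We have not determined the exact exponent of $\Delta$ in (1), and our lower bounds do not show that the subpolynomial factor in Theorem 4(b) is needed. Our upper bounds assume equal rates. For arbitrary symmetric rates, it remains open whether the exponent $\log_2(3/2)$ of Theorem 3(b) is the worst possible.
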